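# Upstream Amplification Governs the Iteration Count of Hierarchical Cooperative Model Predictive Control: Irrigation Channels with Identical Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooperative distributed model predictive control with two levels of communication has been proposed for suppressing the upstream amplification of transients in irrigation channels. This paper asks whether that amplification slows down the controller's own iteration. It does, for a linear channel of $n$ identical pools with inactive constraints.

For control horizons of at least twice the order of a controlled pool, we determine the convergence time for all neighborhoods, weights and numbers of inner iterates. The formula is sharp up to a constant under the Lyapunov terminal penalty, where it identifies the best architecture. Without that penalty it is sharp up to a factor of the horizon length.

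We also prove a closed-loop lower bound. It assumes the terminal penalty, a fixed horizon and weights that are not exponentially small. It covers a fixed repeating architecture, and any architecture with a long last neighborhood. For an off-take of zero net volume in the last pool, the centralized controller has bounded cost. The distributed controller has cost exponential in $n$ unless it performs exponentially many iterates per sample.

**Keywords-** Distributed model predictive control, string instability, iteration complexity, irrigation channels.

## I. Introduction

### A. Motivation and Background

When each pool of an irrigation channel is regulated by a local controller with integral action, transients grow as they travel upstream [4]. This is a form of string instability. One remedy is a predictive supervisor that adjusts the set points of the local controllers [5].

Farhadi and Khodabandehlou [1] distribute this supervisor by the cooperative method of [2], in the two-level form of [3]. Pools are grouped into neighborhoods, and $\bar p$ inner iterates are run within each neighborhood between global exchanges. They prove convergence to the optimum and show by simulation that one outer iterate per sample attenuates the transient in a four-pool channel. They leave open the choice of neighborhoods and the effect of the averaging weights.

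The supervisor's cost contains the very amplification that it is meant to remove. A set-point move far downstream is judged mainly by the large wave it causes at the top of the channel, and many pools can cause almost the same wave. This raises the question studied here: *how many iterates does the supervisor need when the channel is long?*

### B. Paper Contributions

We treat identical pools with inactive constraints. Let $\gamma>1$ be the peak gain from one pool to the next.

1. **Convergence time (Proposition 3.2).** We bound the convergence time from both sides for every architecture, provided that the control horizon is at least twice the order of a controlled pool. With the terminal penalty and the best weights, it is of order $A_m+A_n/\bar p$. Here $A_i$ equals $\gamma^{2i}$ up to a power of $i$, and $m$ is the last pool outside the neighborhood of pool $n$. For this model, this answers the two design questions of [1] up to constants.

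2. **Response to an off-take (Proposition 4.2).** Take a long horizon without terminal penalty, short consecutive neighborhoods, uniform weights and an off-take of zero net volume in the last pool. After $t\le\gamma^{2n}$ outer iterates from zero, the cost is the unsupervised cost divided by $t$, up to powers of $n$. This holds for every $\bar p$.

3. **Closed loop (Proposition 5.1).** Take a fixed horizon with the terminal penalty, the same kind of off-take, and weights that are not exponentially small. For two classes of architectures, exponentially many iterates per sample are necessary and sufficient to keep the closed-loop cost bounded in $n$. The warm start is included in the analysis.

The closest earlier work is as follows. The method of [2] is stabilizing for any number of iterates, but that guarantee is not uniform in $n$. In [7] its computation time on irrigation channels is found to grow linearly with $n$. Proposition 3.2 is consistent with this for a fixed horizon without terminal penalty, and it shows exponential dependence on how far the cost looks ahead.

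General rates for methods with local inner solvers are given in [8], in terms of a local accuracy and a partition parameter. Horizon-independent spectral bounds for a given plant appear in [9]. In [10], sufficiently many communication rounds are shown to give stability of a dual scheme. To our knowledge, no earlier result derives iteration lower bounds from string instability, or shows that it survives in the cooperative closed loop.

Our lower bounds concern this particular method. String stability can be obtained by adjusting references according to flow [6] or, in platoons, by added constraints [11]. Cascade problems also admit interior-point steps whose cost is linear in $n$ [12].

### C. Notations

Signals are real sequences $x[k]$, $k\ge0$, identified with power series in the unit delay $\zeta$. We write $\|x\|_L^2=\sum_{k<L}|x[k]|^2$, and omit $L$ when the sum is over all $k$. A rational function $f$ is *stable* if it has no pole in $|\zeta|\le1$. Then $\|fx\|_L\le\|f\|_{H^\infty}\|x\|_L$, where $\|f\|_{H^\infty}$ is its largest modulus on the unit circle. A prime denotes the transpose or adjoint.

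The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the controlled pool and the cost weights. In Sections IV and V they may also depend on the data declared fixed there. The letter $C$ denotes such a constant and may change from line to line.

### D. Paper Organization

Section II describes the channel and the method. Section III determines the convergence time, Section IV treats the response to an off-take, and Section V treats the closed loop. Section VI concludes the paper.

## II. The Automated Channel and the Two-Level Optimization Method

### A. The Automated Channel

Pool 1 is furthest upstream. The level $y_i$, inflow $z_i$ and set point $u_i$ are deviations from a steady state, at which the channel starts. We use the integrator-delay model of [1] with identical pools and a single sampling rate:

$$y_i=\Phi(\zeta^\tau z_i-z_{i+1}),\qquad z_i=K(u_i-y_i),\qquad \Phi=\frac{a\zeta}{1-\zeta}. \tag{1}$$

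Here $a>0$, the integer $\tau\ge0$ is the transport delay, and $z_{n+1}=d$ is a known off-take of finite duration in the last pool. The controller $K$ is real, rational and causal, with a pole at $\zeta=1$. It stabilizes the pool, meaning that

$$S=(1+\zeta^\tau K\Phi)^{-1},\qquad \Phi S,\qquad B=KS,\qquad T=\Phi B$$

are stable. Solving (1) gives

$$z_i=Tz_{i+1}+Bu_i,\qquad y_i=-\Phi Sz_{i+1}+\zeta^\tau Tu_i. \tag{2}$$

Put $\gamma=\|T\|_{H^\infty}$. Write $T=T_1/T_0$, where $T_0,T_1$ are real polynomials of degree at most $\nu$ and $T_0$ has no zero in $|\zeta|\le1$. Part (i) below is the discrete-time form of the observation in [4].

**Lemma 2.1:** (i) We have $\gamma>1$, and $|T|=\gamma$ at only finitely many points of the unit circle.

(ii) For each stable $f\ne0$ there is $C_f$ such that $\|T^jf\|_L\ge\gamma^j/(C_fj^{C_f})$ whenever $j\ge1$ and $L\ge C_fj$.

*Proof:* (i) The function $1-S=\zeta^\tau T$ vanishes at $0$. If $\gamma\le1$, the Schwarz lemma gives $|S(s)|\ge1-s$ for $0<s<1$. This is impossible, because $S$ vanishes at least to second order at $1$. Since $T(1)=1$, the real-analytic function $|T|^2$ is not constant on the circle, so it has finitely many maximizers.

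(ii) For small $c>0$, consider an arc at angular distance between $c/(2j)$ and $c/j$ from a maximizer. On this arc $|T|^j\ge\gamma^j/2$, and $|f|$ is at least a constant times a fixed power of $1/j$. Parseval's identity gives the claim for $L=\infty$.

Cauchy's estimate on a circle of radius $r>1$ bounds the $k$th coefficient of $T^jf$ by $C^{j}r^{-k}$. If $C_f$ is large, the tail beyond $C_fj$ is therefore less than half the lower bound. ∎

A *plan* is a choice of $u_1,\dots,u_n\in\mathbb R^N$, each extended by zero. For $N\le L\le\infty$ and $P,Q,R>0$, its cost is

$$J(u)=\sum_{i=1}^n\Big(Q\|y_i\|_L^2+R\|(1-\zeta)u_i\|_L^2+P\|z_i\|_L^2\Big). \tag{3}$$

The case $L=N$ is the cost in [1]. The case $L=\infty$ adds the exact cost of the free motion after the horizon. This is the Lyapunov terminal penalty used for stable plants in [2].

**Lemma 2.2:** For arbitrary input sequences,

$$\sum_i\|u_i\|_L^2\lesssim J(u)+\|d\|^2,\qquad J(u)\lesssim\|d\|^2+\sum_i\big(\|u_i\|_L^2+\|z_i\|_L^2\big).$$

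If $\deg d\le L-2$, then also $\|d\|^2\lesssim J(u)$.

*Proof:* By (2) and $S+\zeta^\tau T=1$,

$$u_i=y_i+\Phi Sz_{i+1}+\frac{S}{1-\zeta}\,(1-\zeta)u_i .$$

As $S/(1-\zeta)$ is stable, this gives the first bound. The second follows from (2). The third follows from $a\zeta d=a\zeta^{\tau+1}z_n-(1-\zeta)y_n$. ∎

Stack the weighted outputs in (3), so that

$$J(u)=\|\psi+Gu\|^2,\qquad Gu=\sum_iG_iu_i,$$

where $\psi$ is the unsupervised response to $d$. Lemma 2.2 with $d=0$ gives

$$\|Gu\|\gtrsim\|u\|,\qquad \|G_ix\|^2\asymp\|x\|^2+\sum_{j=0}^{i-1}\|T^jBx\|_L^2. \tag{4}$$

**Definition 2.3:** (Amplification) The amplification over $i$ pools seen by the cost is

$$A_i=1+\max_{x\in\mathbb R^N,\ \|x\|=1}\ \sum_{j=0}^{i-1}\|T^jBx\|_L^2,\qquad A_0=1 .$$

The sequence $A_i$ is non-decreasing. Since $T(0)=0$, we have $\|G_i\|^2\asymp A_i\lesssim\gamma^{2\min(i,L)}$. By Lemma 2.1(ii) with $f=B$, the quantity $\log A_i$ is of order $\min(i,L)$ once this minimum is large. If $L\ge Ci$, then $A_i$ equals $\gamma^{2i}$ up to a constant times a power of $i$.

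Put $L_*=L$ if $L$ is finite, and $L_*=1$ if $L=\infty$.

**Lemma 2.4:** If $u_i=0$ for $i>j$, then $\|Gu\|^2\lesssim L_*A_j\|u\|^2$.

*Proof:* For finite $L$, the outputs of pool $l$ depend only on $u_l,\dots,u_{l+L}$. Apply the Cauchy–Schwarz inequality in each pool and sum over the pools.

For $L=\infty$, it suffices by Cauchy–Schwarz to show that $\sum_{i\le j}A_i\lesssim A_j$. Let $\alpha_l=\max_{\|x\|=1}\|T^lBx\|^2$. Cauchy–Schwarz in the frequency domain gives $\alpha_l^2\le\alpha_{l-1}\alpha_{l+1}$, and hence

$$\alpha_{l+1}/\alpha_l\ge(\alpha_l/\alpha_0)^{1/l}.$$

By Lemma 2.1(ii), the right side is at least $\gamma$ beyond an index independent of $N$. Thus $\alpha_l$ eventually grows geometrically, $A_i\asymp1+\alpha_{i-1}$, and the claim follows by summation. ∎

### B. The Two-Level Method

Partition the pools into neighborhoods $\mathcal N_1,\dots,\mathcal N_q$, not necessarily consecutive. The inner weights $\pi_i>0$ sum to one in each neighborhood, and the outer weights $\lambda_e>0$ sum to one. For $i\in\mathcal N_e$ put $w_i=\lambda_e\pi_i$, and let $w=\min_iw_i$. Every positive probability vector $(w_i)$ arises in this way.

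One outer iterate of [1], [3] consists of the following steps.

- *Initialization:* Set $h_i^0=u_i^t$.
- *Inner iterates:* For $p=0,\dots,\bar p-1$, set $h_i^{p+1}=\pi_ih_i^*+(1-\pi_i)h_i^p$. Here $h_i^*$ minimizes $J$ over the $i$th input, with the other members of the neighborhood at $h^p$ and all remaining pools at $u^t$.
- *Outer update:* Set $u_i^{t+1}=\lambda_eh_i^{\bar p}+(1-\lambda_e)u_i^t$.

The single-level method of [2] is the case $q=\bar p=1$.

Let $D_i=G_i'G_i$, and let $E_i=G_iD_i^{-1}G_i'$ be the orthogonal projection onto the range of $G_i$. Define

$$X_e=\sum_{i\in\mathcal N_e}\pi_iE_i,\qquad Z_e=\sum_{p=0}^{\bar p-1}(I-X_e)^p,\qquad Y=\sum_e\lambda_eX_eZ_e .$$

Then $0\preceq X_e\preceq I$, $I\preceq Z_e\preceq\bar pI$ and $0\preceq Y\preceq I$. An inner iterate multiplies the residual seen by $\mathcal N_e$ by $I-X_e$. Hence, with $r^t=\psi+Gu^t$,

$$u_i^{t+1}-u_i^t=-w_iD_i^{-1}G_i'Z_er^t,\qquad r^{t+1}=(I-Y)r^t. \tag{5}$$

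Let $u_{(e)}$ and $G_{(e)}$ collect the blocks in $\mathcal N_e$, and put $W_e=\operatorname{diag}(\pi_iD_i^{-1})_{i\in\mathcal N_e}$. Then (5) reads

$$u_{(e)}^{t+1}-u_{(e)}^t=-\lambda_eM_eG_{(e)}'r^t,\qquad M_e=\sum_{p=0}^{\bar p-1}\big(I-W_eG_{(e)}'G_{(e)}\big)^pW_e. \tag{6}$$

With $M=\operatorname{diag}(\lambda_eM_e)$, we have $Y=GMG'$.

**Remark 2.5:** Suppose that the steady state lies strictly inside the limits on levels, flows and set points. Starting from $u=0$, every iterate and every local minimizer has cost at most $J(0)$. By Lemma 2.2, no limit is reached if $d$ is scaled down sufficiently, by a factor depending on $n$. The constrained method then has the iterates (5), and all costs scale quadratically. The lower bounds below therefore apply to it for small off-takes.

## III. Convergence Time Results

Define the *convergence time* $\kappa$ as the reciprocal of the smallest eigenvalue of $MG'G$. By (6),

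$$J(u^t)-\min J\le(1-1/\kappa)^{2t}\big(J(u^0)-\min J\big),$$

with equality for a suitable non-optimal $u^0$. We first estimate $\kappa$ by the standard calculation for additive subspace corrections [13].

**Lemma 3.1:** Let

$$\mathcal F(u)=\sum_e\frac{\|G_{(e)}u_{(e)}\|^2}{\lambda_e}+\sum_i\frac{\|G_iu_i\|^2}{\bar p\,w_i}.$$

Then $\mathcal F(u)/2\le u'M^{-1}u\le\mathcal F(u)$. Consequently $\kappa\asymp\max_{u\neq0}\mathcal F(u)/\|Gu\|^2$.

*Proof:* The eigenvalues of $W_e^{1/2}G_{(e)}'G_{(e)}W_e^{1/2}$ are the non-zero eigenvalues of $X_e$, so they lie in $(0,1]$. Applying the function $x/(1-(1-x)^{\bar p})$ to this matrix gives $W_e^{1/2}M_e^{-1}W_e^{1/2}$. Since

$$\frac{\bar px}{1+\bar px}\le1-(1-x)^{\bar p}\le\min(1,\bar px),$$

that function lies between $\frac12(x+1/\bar p)$ and $x+1/\bar p$. This proves the first claim. The second follows from $\kappa=\max_{u\ne0}u'M^{-1}u/\|Gu\|^2$. ∎

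Let $m_e=\max\mathcal N_e$. Let $m$ be the largest index outside the neighborhood of pool $n$, with $m=0$ if $q=1$.

**Proposition 3.2:** (Convergence Time) Let $2\nu\le N\le L\le\infty$. For every partition, all weights and every $\bar p$,

$$\kappa_0\lesssim\kappa\lesssim L_*\kappa_0,\qquad\text{where}\qquad \kappa_0=\max_e\frac{A_{\min(m_e,m)}}{\lambda_e}+\max_i\frac{A_i}{\bar p\,w_i}.$$

*Proof:* We begin with the upper bound. The second sum in $\mathcal F$ is $\lesssim\kappa_0\|u\|^2$. By Lemma 2.4, the neighborhoods not containing $n$ contribute $\lesssim L_*\kappa_0\|u\|^2$ to the first sum.

For the neighborhood $\mathcal N_e$ containing $n$, write

$$G_{(e)}u_{(e)}=Gu-\sum_{i\notin\mathcal N_e}G_iu_i .$$

All indices in this sum are at most $m$, so $\|G_{(e)}u_{(e)}\|^2\lesssim\|Gu\|^2+L_*A_m\|u\|^2$. Now (4) and Lemma 3.1 give $\kappa\lesssim L_*\kappa_0$.

For the lower bound, test vectors supported on one pool give

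$$\kappa\gtrsim1/\lambda_e,\qquad \kappa\gtrsim1/(\bar pw_i)\qquad\text{for all }e,i. \tag{7}$$

Next we let pool $i\ge2$ launch a wave that pool $i-1$ absorbs. Split a maximizer in Definition 2.3 as $x_1+\zeta^{\lceil N/2\rceil}x_2$, where both parts have degree less than $\lceil N/2\rceil$. A delay does not increase $\|\cdot\|_L$. Hence one of the parts, denoted by $x$, satisfies

$$\|x\|\le1,\qquad \sum_{j<i}\|T^jBx\|_L^2\ge(A_i-1)/4 .$$

Set $u_i=T_0x$ and $u_{i-1}=-T_1x$, and set all other inputs to zero. This is a plan because $N\ge2\nu$. With $d=0$, (2) gives $z_{i-1}=TBT_0x-BT_1x=0$. Thus only $z_i$ can be non-zero, and $\|Gu\|\lesssim1$ by Lemma 2.2.

Since $1/T_0$ is stable, (4) gives $\|G_iu_i\|^2\gtrsim A_i-1$. As $G_{i-1}u_{i-1}=Gu-G_iu_i$, there are constants $c,C>0$ with

$$\|G_iu_i\|^2\ge cA_i-C,\qquad \|G_{i-1}u_{i-1}\|^2\ge cA_i-C .$$

Insert this $u$ in Lemma 3.1, using (7) instead when $A_i\le2C/c$ or $i=1$. This gives $\kappa\gtrsim A_i/(\bar pw_i)$ for every $i$. If $i-1$ and $i$ lie in different neighborhoods, it also gives $\kappa\gtrsim A_i/\lambda_e$ for each of those two neighborhoods.

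Take $i=m_e+1$ when $n\notin\mathcal N_e$, and $i=m+1$ when $n\in\mathcal N_e$. The case $m=0$ is covered by (7). All terms of $\kappa_0$ are now accounted for. ∎

**Corollary 3.3:** (Best Architecture) Let $L=\infty$ and $N\ge2\nu$. For each partition,

$$\inf_{\text{weights}}\kappa\asymp A_m+A_n/\bar p .$$

Among partitions into neighborhoods of at most $b<n$ pools, the best order is $A_{n-b}+A_n/\bar p$. It is attained by grouping the last $b$ pools, however the others are grouped.

*Proof:* The lower bound follows from $\lambda_e,w_i\le1$. For the upper bound choose

$$w_i=\frac1\sigma\Big(\frac{A_i}{\bar p}+A_{\min(i,m)}\mathbf 1_{\{i\le m+1\}}\Big),$$

where $\sigma$ normalizes the sum. The proof of Lemma 2.4 gives $\sigma\lesssim A_m+A_n/\bar p$. We have $\lambda_e\ge w_{m_e}$ if $n\notin\mathcal N_e$, and $\lambda_e\ge w_{m+1}$ otherwise. Hence $\kappa_0\le2\sigma$. Finally, the size limit forces $m\ge n-b$, with equality when the last $b$ pools form a neighborhood. ∎

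**Remark 3.4:** Definition 2.3 gives $A_n\lesssim\gamma^{2b}A_{n-b}$. In the setting of Corollary 3.3, the second level therefore saves at most a factor of order $\min(\bar p,\gamma^{2b})$ in global exchanges over the best single-level method.

For fixed $L=N\ge2\nu$, equal neighborhoods and uniform weights, Proposition 3.2 gives the order $q+n/\bar p$, with constants depending on $N$.

## IV. Response of the Iterates to an Off-Take

Section III concerns the worst initial plan. We now show that an ordinary off-take excites the slow directions. In this section and the next, fix a polynomial $d\ne0$ with $d(1)=0$. Such an off-take has zero net volume, as when a delivery is moved to an earlier time.

The signal $v=-\Phi d$ is a polynomial of the same degree as $d$, and $Bv=-Td$. The plan $u_n=v$, with all other inputs zero, serves the off-take from the storage of the last pool. All flows $z_1,\dots,z_n$ then vanish, so

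$$\|\psi+G_nv\|\lesssim1\qquad\text{if }N>\deg d. \tag{8}$$

**Lemma 4.1:** If $N>\deg d$ and $u^0=0$, then for every architecture and every $L\ge N$,

$$J(u^t)\lesssim1+\frac{\gamma^{2n}}{w_n(t+1)} .$$

*Proof:* Regard $v$ as a plan. We have $\|\psi\|\lesssim\gamma^n$, so (8) gives $\|Gv\|\lesssim\gamma^n$. Since $Y=GMG'$, Lemma 3.1 gives

$$\|(I-Y)^tGv\|^2\le\max_{0\le x\le1}x(1-x)^{2t}\cdot v'M^{-1}v\le\frac{2\|Gv\|^2}{(2t+1)w_n}.$$

Now use $r^t=(I-Y)^t(\psi+Gv)-(I-Y)^tGv$ and (8). ∎

**Proposition 4.2:** (Off-Take Response) There is $C$ with the following property. Let $L=N\ge Cn$ and $u^0=0$, and let each neighborhood consist of at most $b$ consecutive pools. Then $n^{-C}\gamma^{2n}\lesssim J(0)\lesssim\gamma^{2n}$. Moreover, for every $\bar p$ and $1\le t\le\gamma^{2n}$,

$$\frac{w^4}{n^C\gamma^{2b}}\cdot\frac{\gamma^{2n}}t\ \lesssim\ J(u^t)\ \lesssim\ \frac1w\cdot\frac{\gamma^{2n}}t .$$

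*Proof:* The idea is that every pool with index somewhat above $\log t/(2\log\gamma)$ can cancel $\psi$ almost perfectly. The iteration therefore leaves a share of the work to pools far upstream of the off-take.

The bounds on $J(0)=\|\psi\|^2$ follow from Lemmas 2.1(ii) and 2.2. The upper bound on $J(u^t)$ is Lemma 4.1. Put $\rho=\sum_{s<t}r^s$. By Lemma 4.1 and $I-Y\succeq0$,

$$\|\rho\|\lesssim\gamma^n\sqrt{t/w},\qquad \langle\psi,\rho\rangle\ge\|\psi\|^2 .$$

Consider the plan with the single input $u_j=T^{n-j}v$, truncated to the horizon. It makes $z_1,\dots,z_j$ vanish on the horizon. By Lemma 2.2, $\|(I-E_j)\psi\|\lesssim\gamma^{n-j}$, and so

$$\langle\psi,E_j\rho\rangle\ge\|\psi\|^2-C\gamma^{2n-j}\sqrt{t/w}. \tag{9}$$

Let $j$ be the least positive integer with $\gamma^{2j}\ge C_1n^{C_1}t/w$, where $C_1$ is a large constant. If $j>n$, the claimed lower bound is $\lesssim1$, and it follows from $J(u^t)\gtrsim\|d\|^2$.

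If $j\le n$, then (9) gives $\|E_j\rho\|\ge\|\psi\|/2$. Let $\mathcal N_e$ contain $j$. Since $Z_e\succeq I$ commutes with $X_e$,

$$\sum_{i\in\mathcal N_e}\pi_i\|E_iZ_e\rho\|^2=\langle\rho,Z_e^2X_e\rho\rangle\ge\langle\rho,X_e\rho\rangle\ge\pi_j\|E_j\rho\|^2\ge\frac w4\|\psi\|^2 .$$

By (5), $G_iu_i^t=-w_iE_iZ_e\rho$ for $i\in\mathcal N_e$. Hence some $i<j+b$ has $\|G_iu_i^t\|^2\ge w^3\|\psi\|^2/4$. Lemma 2.2 and $\|G_i\|\lesssim\gamma^i$ give

$$J(u^t)\gtrsim\|u_i^t\|^2\gtrsim w^3\gamma^{-2j-2b}\|\psi\|^2 .$$

The minimality of $j$ completes the proof. ∎

## V. Upstream Amplification in Closed Loop

A poor plan need not give a poor closed loop. Only its first entry is applied, and the warm start lets later iterates repair the rest. This section shows that the repair does not remove the amplification.

Fix $N>\deg d$ and let $L=\infty$. Start with $u=0$. At each time $k=0,1,\dots$, the controller runs $\bar t$ outer iterates on the entries $u_i[k],\dots,u_i[k+N-1]$, starting from their current values, and applies $u_i[k]$. Earlier entries are frozen and later entries are zero. This is the shifted warm start of [1], [2].

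The centralized controller minimizes exactly over the same entries. Let $J^{\rm cl}$ denote the cost (3) of the applied inputs. We consider two classes of architectures.

- **(a) Repeating neighborhoods.** Fix $b$, $\bar p$ and a vector of $b$ inner weights. Let $n=qb$, and let $\mathcal N_e=\{(e-1)b+1,\dots,eb\}$ carry these inner weights for every $e$. The simulation in [1] uses $b=2$ and $\bar p=10$.
- **(b) A long last neighborhood.** Fix $\eta\in(0,1]$, and let the last $\lceil\eta n\rceil$ pools lie in one neighborhood. The rest of the partition, the inner weights and $\bar p$ are arbitrary. This class includes the single-level method.

**Proposition 5.1:** (Closed Loop)

(i) In each of the classes (a) and (b) there are $c>0$ and $n_0$ such that, for $n\ge n_0$,

$$w\ge2^{-cn}\quad\text{and}\quad\bar t\,\bar p\le2^{cn}\qquad\Longrightarrow\qquad J^{\rm cl}\ge2^{cn}.$$

(ii) The centralized controller has $J^{\rm cl}\lesssim1$. So does the distributed controller, with any architecture, if $\bar t\ge\gamma^{2n}/w_n$.

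The proof uses an extrapolation lemma in the spirit of Turán's power-sum inequalities [14]. We obtain it from the classical binomial-tail polynomial.

**Lemma 5.2:** Let $\Omega$ be a compact subset of the closed unit disc that meets the unit circle in finitely many points. Fix $\beta>0$ and an integer $b\ge1$. There is $c_1>0$ such that, for all large $n$, there are complex numbers $a_j$, $0\le j\le\beta n/b$, satisfying

$$\sum_j|a_j|\gamma^{-bj}\le2^{-c_1n},\qquad \Big|\xi^l-\sum_ja_j\xi^{l-bj}\Big|\le2^{-c_1n}$$

for all $\xi\in\Omega$ and all integers $l\ge2\beta n$.

*Proof:* Let $\xi_1,\dots,\xi_\sigma$ be the points of $\Omega$ on the circle. On polynomials use the submultiplicative norm $|\sum f_ky^k|_\gamma=\sum|f_k|\gamma^{-k}$. Put

$$\chi(y)=\prod_{k=1}^\sigma\big(1-(\xi_ky)^{br}\big),$$

with $r$ so large that $|1-\chi|_\gamma\le1/16$. For a small $\varepsilon>0$, let $H=\lfloor\varepsilon n\rfloor$ and define

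$$\varphi=\sum_{k=0}^H\binom{2H}k\chi^k(1-\chi)^{2H-k}=\sum_ja_jy^{bj}.$$

For small $\varepsilon$ its degree is at most $\beta n$. Also $|\varphi|_\gamma\le4^H2^H16^{-H}=2^{-H}$, which is the first bound.

The second expression is $|\xi^l(1-\varphi(1/\xi))|$, and $1-\varphi$ is the same binomial sum taken over $k>H$. At points $\xi\ne0$ with $|\chi(1/\xi)|<1/16$, the expression is therefore at most $2^{-H}$.

The remaining points of $\Omega$ form a compact set that misses the circle, so $|\xi|\le\theta<1$ there. The absolute values of the coefficients of $1-\varphi$ sum to at most $4^{(\sigma+1)H}$, and every power of $\xi$ that occurs is at least $\beta n$. The expression is thus at most $4^{(\sigma+1)H}\theta^{\beta n}$. This is at most $2^{-H}$ when $\varepsilon$ is small. ∎

*Proof of Proposition 5.1:* For (ii), the cost of the current input sequence never increases. By causality, every partial sum of $J^{\rm cl}$ is at most the cost of the first plan. Apply (8) and Lemma 4.1.

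For (i), we first outline the argument. Pools near the off-take solve almost the same local problem, up to a factor $\gamma$ per pool. The inputs of the last pools can therefore be extrapolated from those further upstream. If the closed-loop cost is small, the upstream inputs are small, and the extrapolated inputs are negligible. The wave then crosses the last pools unopposed, so the cost is large after all.

The details follow. Put $\Theta=\bar t\,\bar p$, and set $\eta=1$ in class (a).

*Step 1: The applied inputs.* At time $k$, the map from the free entries of pool $i$ to the outputs is $\zeta^kG_i$. Since $L=\infty$, the delay is an isometry, so the matrices $M_e$ do not depend on $k$. By (6), the total change of the free entries of $\mathcal N_e$ at time $k$ is

$$-\lambda_eM_eG_{(e)}'\rho_k,\qquad\text{with }\ \|\rho_k\|\lesssim\Theta\gamma^n. \tag{10}$$

Here $\rho_k$ is $(\zeta^k)'$ applied to a sum of $\bar t$ residuals, each of norm at most $\|\psi\|$. It is the same vector for all neighborhoods.

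In class (b), the change for a pool $i$ in the last neighborhood $\mathcal N_e$ is $-w_iD_i^{-1}G_i'Z_e\rho_k$, and $\|Z_e\rho_k\|\le\Theta\|\psi\|$. On the last $\lceil\eta n\rceil$ pools, this has the form (10) with singleton neighborhoods, one inner iterate and outer weights $w_i$. From now on we treat class (b) in this form, with $b=\bar p=1$ and $\Theta$ unchanged. Only these last pools will be used.

In both classes, each applied entry $u_i[s]$ is a sum of at most $N$ entries of vectors (10).

*Step 2: A moment representation.* Let $h=\lfloor n/2\rfloor$ and $g_i=\gamma^{-i}G_i$, so that $\|g_i\|\lesssim1$. For $i>h$, let $\hat g_i$ retain only the outputs of pools $1,\dots,h$. These outputs are determined by $z_{h+1}$, so (2) gives

$$\hat g_ix=V\,(T/\gamma)^{i-h-1}x,\qquad \|V\|_{H^\infty}\lesssim1,\qquad \|g_i-\hat g_i\|\lesssim\gamma^{-h}, \tag{11}$$

where the stable column $V$ does not depend on $i$. Define

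$$l(e)=(e-1)b-h,\qquad \Omega=\{xT(\zeta)/\gamma:\ 0\le x\le1,\ |\zeta|=1\}.$$

By Lemma 2.1(i), the set $\Omega$ satisfies the hypothesis of Lemma 5.2.

Let $i,i_1$ occupy fixed positions within $\mathcal N_e$, and let $e$ vary subject to $l(e)\ge0$. Parseval's identity and (11) give two representations, in which the complex measures $\mu$ do not depend on $e$.

- Each entry of $\hat g_i'\hat g_{i_1}$ equals $\int_{[0,1]}\xi^{l(e)}d\mu$, where $\mu$ has total variation $\lesssim1$. The variable is $\xi=|T/\gamma|^2$.
- Each entry of $\hat g_i'\rho_k$ equals $\int_\Omega\xi^{l(e)}d\mu$, where $\mu$ has total variation $\lesssim\|\rho_k\|$. The variable is $\xi=T/\gamma$.

A product of a bounded number of sequences of the first kind with one of the second kind is again of the second kind. Indeed, one takes the product measure, multiplies the variables, and uses $[0,1]\cdot\Omega=\Omega$.

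We now clear the matrix inverses in (10). The $i$th block of $M_eG_{(e)}'\rho_k$, multiplied by $\gamma^i$, is given by the same formula with every $G_j$ replaced by $g_j$. Put

$$\delta_e=\prod_{j\in\mathcal N_e}\det(g_j'g_j)^{\bar p}.$$

By (6) and Cramer's rule, $\delta_e$ times this scaled block is a fixed polynomial in the entries of the matrices $g_j'g_{j_1}$ and the vectors $g_j'\rho_k$, for $j,j_1\in\mathcal N_e$. It is linear in the latter vectors. By (11), replacing $g$ by $\hat g$ changes it by $O(\gamma^{-h}\|\rho_k\|)$.

Fix a time $s$ and a position $\alpha\in\{1,\dots,b\}$, and let $i=(e-1)b+\alpha$. We have shown that

$$f(e):=\frac{\delta_e\,\gamma^{i-n}\,u_i[s]}{\lambda_e}=\int_\Omega\xi^{l(e)}d\mu+O(\Theta\gamma^{-h}), \tag{12}$$

where $\mu$ is independent of $e$ and has total variation $\lesssim\Theta$. The constants are uniform in $s$.

We also have, uniformly in $e$,

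$$2^{-o(n)}\le\delta_e\lesssim1. \tag{13}$$

For the lower bound, take any $\theta\in(0,1)$. There is an arc on which $|T|\ge\theta\gamma$. The function $Bx$ cannot vanish on that arc for a non-zero polynomial $x$ of degree less than $N$. As $N$ is fixed, there is $c(\theta)>0$ with

$$\|g_ix\|^2\ge P\gamma^{-2i}\|T^{i-1}Bx\|^2\ge c(\theta)\,\theta^{2n}\|x\|^2 .$$

Since $\theta$ is arbitrary, (13) follows.

*Step 3: Extrapolation.* Apply Lemma 5.2 with $\beta=\eta/8$, decreasing $c_1$ if necessary so that $2^{c_1}\le\gamma^{3/8}$. Set

$$c=\min\{c_1/4,\ \beta\log_2\gamma\}.$$

Suppose for contradiction that $\Theta$, $1/w$ and $J^{\rm cl}$ are all at most $2^{cn}$. By Lemma 2.2, every applied entry is then $\lesssim2^{cn/2}$ in absolute value.

Let $\mathcal N_e$ contain a pool $i>n-\beta n$. For large $n$ we have $l(e)\ge2\beta n$, and (12) holds at every $e-j$ with $0\le bj\le\beta n$. The definition of $f$ and (13) give

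$$|f(e-j)|\lesssim\gamma^{-bj}\,2^{3cn/2}.$$

Lemma 5.2 also implies $\sum_j|a_j|\le\gamma^{\beta n}$. Integrate its second bound against $\mu$, and use $l(e-j)=l(e)-bj$. This gives

$$|f(e)|\lesssim\sum_j|a_j|\,|f(e-j)|+\Theta\,2^{-c_1n}+\Theta\,\gamma^{\beta n-h}\lesssim2^{-c_1n/2}.$$

By (13) and $\lambda_e\le1$, for large $n$,

$$|u_i[s]|\lesssim\gamma^{n-i}\,2^{-c_1n/4}\qquad\text{for all }i>n-\beta n\text{ and all }s. \tag{14}$$

*Step 4: The wave passes.* Let $n_1=\lfloor\beta n\rfloor$. By (2),

$$z_{n-n_1+1}=T^{n_1}d+\sum_{i=n-n_1+1}^nT^{\,i-n+n_1-1}Bu_i .$$

Consider the first $\lceil C_dn_1\rceil$ samples. There the first term has norm $\gtrsim n^{-C}\gamma^{n_1}$, by Lemma 2.1(ii). The sum has norm $\lesssim n^{3/2}2^{-c_1n/4}\gamma^{n_1}$, by (14).

Hence $J^{\rm cl}\gtrsim n^{-2C}\gamma^{2\beta n}$ for large $n$. This exceeds $2^{cn}$, which is the required contradiction. ∎

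**Remark 5.3:** The control problem itself is easy. If the first plan is initialized with the local feedforward $u_n=-\Phi d$, then (8) and monotonicity give $J^{\rm cl}\lesssim1$ for every $\bar t$. Propositions 4.2 and 5.1 show that the cooperative iteration, started from zero, takes exponentially long to find any comparably good action. The convergence time of Proposition 3.2 is unaffected by this change of initialization.

## VI. Conclusion and Direction for Future Research

For identical pools with inactive constraints and $N\ge2\nu$, the convergence time of the two-level cooperative method was expressed through the amplification that its cost can see. With the Lyapunov terminal penalty, this identified the best neighborhoods and weights up to constants. With that penalty and weights that are not exponentially small, the closed loop in classes (a) and (b) was shown to retain exponential amplification unless the number of iterates per sample is exponential.

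Several questions remain. The necessary and sufficient exponents in Proposition 5.1 are not shown to match. That proposition does not cover irregular short neighborhoods, exponentially graded weights, or the cost without terminal penalty simulated in [1]. Non-identical pools and active constraints are also not treated here.
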